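# Where the Social Planner Should Sample: The Cost of Fair Learning on Every Pareto Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A social planner buys samples from several groups, at different prices, in order to optimize the welfare or malfare of a shared model. We determine, up to logarithmic factors, how much the planner must spend, as a function of the objective, the prices, the joint statistical complexity of the groups, and the Pareto frontier of the problem. The answer is the price of the cheapest vector of per-group accuracies that the *optimal objective value* can tolerate. One algorithm attains this cost for all convex monotonic objectives, without knowing the frontier. It outputs a lottery over models, accesses the hypothesis class only by weighted empirical risk minimization, and certifies its own error. Conversely, for every frontier bounded away from the ends of the loss range, and beyond a start-up cost, no learner can do better by more than a constant factor, even if it is told the frontier. The $\tilde O((d+g)/\varepsilon^2)$ bound for multi-distribution learning is the special case of the egalitarian objective, unit prices, and the worst frontier. On other frontiers our bound is polynomially smaller.

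**Keywords**

Algorithmic Fairness ♢ Social Planner's Problem ♢ Multi-Distribution Learning ♢ Active Sampling ♢ Sample Complexity

## 1 Introduction

Models often serve some groups worse than others, partly because those groups are poorly represented in the data [Chen et al., 2018]. Welfare-centric learning responds by optimizing an aggregate of per-group risks [Cousins, 2021]. Cousins [2022] asks where a planner with such an objective should sample, when each group has its own price per sample. He argues that the answer depends jointly on the objective, on how hard each group is to estimate, and on how hard each is to satisfy. His *braided progressive sampling* algorithm greedily balances these factors. It is proven to terminate with a correct answer, but its cost is not bounded, and the cost of the best possible strategy is left open.

The worst case is understood for the egalitarian objective with unit prices, which is known as *multi-distribution learning*. With $g$ groups and VC dimension $d$, it takes $\tilde\Theta((d+g)/\varepsilon^2)$ samples [Zhang et al., 2024; see also Haghtalab et al., 2022, Peng, 2024]. Soma et al. [2022] treat convex losses under this and related objectives. Such bounds do not distinguish the groups that determine the optimum from those that are irrelevant to it.

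Results beyond the worst case need additional structure. Shekhar et al. [2021] assume conditions under which all groups have equal risk at the optimum. Hanashiro and Jaillet [2023] use gaps between finitely many actions. Nguyen et al. [2024] assume convex Lipschitz losses, and a gap between group risks at every hypothesis. All three concern the egalitarian objective. Unequal prices have been studied for mean estimation and prediction from biased sources [Harding et al., 2026], and for finite sums [Mohri et al., 2026].

We answer the general question. Let $V(\boldsymbol s)$ be the optimal objective value when the risk of each group $i$ is inflated by $s_i$. Let $C_i$ be the price of a sample from group $i$. Let the convex set $\mathcal P$ describe how a single hypothesis can divide its capacity to overfit among the groups. We show that the cost of $\varepsilon$-optimal fair learning is governed by

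$$\Gamma(\varepsilon)=\inf_{\boldsymbol s\,:\,V(\boldsymbol s)\le V(\boldsymbol 0)+\varepsilon}\ \ \max_{\boldsymbol z\in\mathcal P}\ \sum_{i=1}^g\frac{C_iz_i}{s_i^2}\enspace.$$

All results are proven in appendix A.

**Contributions**

1) We give an oracle-efficient algorithm that finds and certifies an $\varepsilon$-optimal lottery at cost $\tilde O(\Gamma(\varepsilon))$ (theorem 4.4). It applies to every convex monotonic objective, including Nash welfare, which is not Lipschitz.
2) We prove an $\Omega(\Gamma(\varepsilon))$ lower bound separately for each frontier, objective, price vector, and set $\mathcal P$, under two nondegeneracy conditions (theorem 3.5).
3) Suppose that at some egalitarian optimum, the risk of group $i$ lies $\Delta_i$ below that of the worst-off group. The cost of multi-distribution learning is then (corollary 4.5)
$$\tilde O\left(d\max_i\frac{C_i}{(\varepsilon+\Delta_i)^2}+\sum_i\frac{C_i}{(\varepsilon+\Delta_i)^2}\right)\enspace.$$
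4) We show that the price of certifying a risk vector is a convex potential whose Bregman divergence dominates the squared Hellinger distance between spending plans (lemma 4.1). Consequently, the planner's changes of mind about where to sample cost only logarithmic factors (lemma 4.2).

## 2 Learning Framework and Objectives

Section 2.1 defines our objectives, and section 2.2 defines the sampling model. Throughout, we have a hypothesis class $\mathcal H$, a loss $\ell(h,x)\in[0,1]$, and unknown distributions $\mathcal D_1,\dots,\mathcal D_g$ over labeled points $x$. The *risk vector* $\boldsymbol R(h)$ has entries $R_i(h)\doteq\mathbb E_{x\sim\mathcal D_i}[\ell(h,x)]$. Inequalities, maxima, minima, and square roots of vectors are taken componentwise. As usual, we assume that empirical risk minimizers exist, and that all suprema and selections are measurable.

### 2.1 Convex Objectives and Lotteries

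**Definition 2.1** (Convex Objective)**.** An *objective* is a convex, nondecreasing, lower semicontinuous function $\mathrm M:[0,\infty)^g\to[0,\infty]$ with $\mathrm M(\boldsymbol 1)\le1$. As risks lie in $[0,1]^g$, we lose nothing by setting $\mathrm M=\infty$ outside $[0,2]^g$, and we always do so.

This includes all weighted power-mean malfare functions with $p\in[1,\infty]$. It also includes all weighted power-mean welfare functions $\mathrm W_p$ with $p\in[-\infty,1]$. For these, read $1-\ell$ as utility, and take $\mathrm M(\boldsymbol a)\doteq1-\mathrm W_p(\boldsymbol 1-\boldsymbol a)$ on $[0,1]^g$ and $\infty$ elsewhere.

A *lottery* $\pi$ is a finitely supported distribution over $\mathcal H$, with risk vector $\boldsymbol R(\pi)\doteq\mathbb E_{h\sim\pi}\boldsymbol R(h)$. The *frontier* of a problem is the convex set $\{\boldsymbol a:\boldsymbol a\ge\boldsymbol R(\pi)\text{ for some }\pi\}$. For $\boldsymbol s\ge\boldsymbol 0$, let

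$$V(\boldsymbol s)\doteq\inf_\pi\mathrm M\big(\boldsymbol R(\pi)+\boldsymbol s\big)\enspace,\qquad\mathrm M^\star\doteq V(\boldsymbol 0)\in[0,1]\enspace.$$

The function $V$ is convex and nondecreasing, and it depends only on $\mathrm M$ and the frontier. A lottery is *$\varepsilon$-optimal* if $\mathrm M(\boldsymbol R(\pi))\le\mathrm M^\star+\varepsilon$. We always take $\varepsilon\in(0,1]$.

If $\mathcal H$ is convex and $\ell$ is convex in $h$, any lottery may be replaced by its mean. In general lotteries are needed, since selecting one $h\in\mathcal H$ can require $\Omega(dg/\varepsilon^2)$ samples [Zhang et al., 2024].

### 2.2 Conditional Sampling with Prices

We use the conditional sampling model of Cousins [2022]. The learner repeatedly chooses a group $i$, pays a known price $C_i$, and receives an independent draw from $\mathcal D_i$. Its *cost* is the total paid. We scale prices so that $\min_iC_i=1$.

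## 3 Statistical Analysis and the Price of Precision

Section 3.1 describes overfitting jointly across groups. Section 3.2 uses this description to define $\Gamma(\varepsilon)$, and section 3.3 shows that this cost cannot be avoided.

### 3.1 Joint Uniform Convergence Bounds

Separate per-group bounds allow a hypothesis to overfit every group as badly as possible, all at once. A shared model often lacks the capacity to do so, and the next definition records this. Let $\hat R_i(h)$ be the empirical risk on the first $m_i$ points of an i.i.d. sequence from $\mathcal D_i$.

**Definition 3.1** (Complexity Profile)**.** A nonempty compact convex set $\mathcal P\subseteq[1,\infty)^g$ is a *profile* of the problem if, for all $n\in\mathbb Z_+$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every $h\in\mathcal H$ and every $\boldsymbol m\in\{1,\dots,n\}^g$, some $\boldsymbol z\in\mathcal P$ satisfies

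$$m_i\big(\hat R_i(h)-R_i(h)\big)^2\le16\,z_i\ln\frac{10gn}\delta\quad\text{for all }i\enspace.$$

Per-group bounds give a profile with a single element. Finer profiles come from Rademacher averages. Call a nondecreasing set function $d(\cdot)\ge0$ a *dimension function* if

$$\mathbb E_{\boldsymbol\sigma}\sup_{h\in\mathcal H}\sum_j\sigma_ja_j\ell(h,x_j)\le\sqrt{d(S)}$$

for every set of groups $S$, every finite sequence of points $x_j$ from the supports of those groups, and every Euclidean unit vector $\boldsymbol a$. Here the $\sigma_j$ are independent uniform signs.

Massart's lemma permits $d(S)=2\ln|\mathcal H|$. For the 0-1 loss, Dudley's entropy integral and the covering bound of Haussler [1995] permit a constant times the VC dimension of $\mathcal H$ on the supports of the groups in $S$ [see Boucheron et al., 2013, chapter 13].

**Property 3.2** (Profiles from Rademacher Averages)**.** If $d(\cdot)$ is a dimension function, then the following set is a profile:

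$$\mathcal P_d\doteq\Big\{\boldsymbol z\ge\boldsymbol 1:\sum_{i\in S}(z_i-1)\le d(S)\text{ for all }S\Big\}\enspace.$$

Henceforth, the learner is given a profile $\mathcal P$.

### 3.2 How Much Precision Each Group Needs

**Definition 3.3** (Price of Precision)**.** The *price* of an accuracy vector $\boldsymbol s>\boldsymbol 0$, and the *price of precision* $\varepsilon$, are

$$N(\boldsymbol s)\doteq\max_{\boldsymbol z\in\mathcal P}\sum_i\frac{C_iz_i}{s_i^2}\enspace,\qquad\Gamma(\varepsilon)\doteq\inf\big\{N(\boldsymbol s):\boldsymbol s>\boldsymbol 0,\ V(\boldsymbol s)\le\mathrm M^\star+\varepsilon\big\}\enspace.$$

The *start-up cost* is $\Gamma_0\doteq N(\boldsymbol 1)$. The *value of a budget* $B$ is $F(B)\doteq\inf\{V(\boldsymbol s):\boldsymbol s>\boldsymbol 0,\ N(\boldsymbol s)\le B\}$.

Halving $\boldsymbol s$ quadruples its price and, by convexity, at least halves $V(\boldsymbol s)-\mathrm M^\star$. Also, $V(\boldsymbol s)<\infty$ forces $\boldsymbol s\le\boldsymbol 2$. Thus

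$$F(4B)\le\tfrac12\big(F(B)+\mathrm M^\star\big)\enspace,\qquad\Gamma(\varepsilon/2)\le4\Gamma(\varepsilon)\enspace,\qquad\Gamma_0\le4\Gamma(\varepsilon)\enspace.\tag1$$

**Property 3.4** (Explicit Prices)**.** Take $\mathcal P=\mathcal P_d$. If $d(S)=\sum_{i\in S}d_i$, then $N(\boldsymbol s)=\sum_iC_i(d_i+1)/s_i^2$. If $d(S)=d$ is constant, then

$$N(\boldsymbol s)=d\max_i\frac{C_i}{s_i^2}+\sum_i\frac{C_i}{s_i^2}\enspace.\tag2$$

Furthermore, for any profile, $\Gamma(\varepsilon)\le N(\boldsymbol s)$ in each of the following cases.

1) $\mathrm M$ is a power-mean malfare, and $s_i=\varepsilon$.
2) $\mathrm M$ is the egalitarian malfare, $\pi^\star$ is an optimal lottery, and $s_i=\varepsilon+\mathrm M^\star-R_i(\pi^\star)$.
3) $\mathrm M$ arises from a power-mean welfare, an optimal lottery has utilities $U_i>0$, and $s_i=\varepsilon U_i$.

### 3.3 A Lower Bound for Every Frontier

In the next theorem, the adversary does not get to choose the frontier, the objective, the prices, or the profile.

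**Theorem 3.5** (The Price of Precision is Necessary)**.** Fix an objective, prices, a nonempty compact convex set $\mathcal P\subseteq[1,\infty)^g$, and a nonempty compact convex set $K\subseteq[\frac14,\frac34]^g$. Let $\Gamma$ be computed for the frontier $K+[0,\infty)^g$, and suppose $\Gamma(\varepsilon)\ge1024\,\Gamma_0$. Then there are a class $\mathcal H$, a loss, and a finite family of distributions $\mathcal D_{1:g}$ such that:

1) every problem in the family has this frontier, and has $\mathcal P$ as a profile; &
2) for every learner, there is a problem in the family on which, with probability at least $\frac34$, the learner either spends at least $\Gamma(\varepsilon)/704$ or fails to output an $\varepsilon$-optimal lottery.

If $\mathcal P=\mathcal P_d$, these problems also have a dimension function of order $d(S)+|S|$.

## 4 Progressive and Active Sampling Algorithms

Attaining $\Gamma(\varepsilon)$ presents two difficulties. First, the best accuracy vector depends on the unknown frontier. Second, even if it were known, a budget of $N(\boldsymbol s)$ need not buy uniform convergence to within $s_i$ for every group, since (2) pays the dimension term only once. Section 4.1 introduces a potential that addresses both difficulties. Section 4.2 uses it to meet a given objective threshold on a given budget, and section 4.3 searches over thresholds and budgets.

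### 4.1 The Price of Certification as a Potential

Fix a threshold $\tau$ and a smoothing parameter $\beta\in(0,\frac12]$. The *acceptable set* $A\doteq\{\boldsymbol a\ge\boldsymbol 0:\mathrm M(\boldsymbol a)\le\tau\}$ is a compact convex subset of $[0,2]^g$. For $\boldsymbol y\ge\boldsymbol 0$, define

$$\Phi(\boldsymbol y)\doteq\inf_{\boldsymbol s>\boldsymbol 0\,:\,\boldsymbol y+\boldsymbol s\in A}\ \ \max_{\boldsymbol z\in\mathcal P}\ \sum_i\frac{C_iz_i^{1-\beta}}{s_i^2}\enspace.\tag3$$

Up to smoothing, this is the price of the cheapest error bars that keep $\boldsymbol y$ acceptable. When $\Phi(\boldsymbol y)<\infty$, problem (3) has a saddle point $(\boldsymbol s,\boldsymbol z)$ by lemma A.1. We then define the *spending plan* $\boldsymbol u$ and the *group weights* $\boldsymbol\lambda$ at $\boldsymbol y$ by

$$u_i\doteq\frac{C_iz_i^{1-\beta}}{s_i^2}\enspace,\qquad\lambda_i\doteq\frac{2u_i}{s_i}\enspace.$$

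Thus $\|\boldsymbol u\|_1=\Phi(\boldsymbol y)=\frac12\boldsymbol\lambda\cdot\boldsymbol s$. Eliminating $s_i$ gives $4u_i^3=C_iz_i^{1-\beta}\lambda_i^2$, which shows how the price, complexity, and weight of a group combine to determine what is spent on it.

**Lemma 4.1** (Geometry of the Potential)**.** Suppose $\Phi(\boldsymbol y)<\infty$, with $\boldsymbol s,\boldsymbol z,\boldsymbol u,\boldsymbol\lambda$ as above.

1) *Balance*: $\sum_iu_iz_i'/z_i\le\Phi(\boldsymbol y)$ for all $\boldsymbol z'\in\mathcal P$.
2) *Curvature*: If $\Phi(\boldsymbol y')<\infty$, and $\boldsymbol u'$ is the spending plan at $\boldsymbol y'$, then
$$\Phi(\boldsymbol y')-\Phi(\boldsymbol y)-\boldsymbol\lambda\cdot(\boldsymbol y'-\boldsymbol y)\ge\beta\big\|\sqrt{\boldsymbol u'}-\sqrt{\boldsymbol u}\big\|_2^2\enspace.$$
3) *Smoothness*: If $\boldsymbol y+\boldsymbol v\ge\boldsymbol 0$ and $|v_i|\le\beta s_i/4$ for all $i$, then
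$$\Phi(\boldsymbol y+\boldsymbol v)\le\Phi(\boldsymbol y)+\boldsymbol\lambda\cdot\boldsymbol v+\frac{10}\beta\sum_iu_i\frac{v_i^2}{s_i^2}\enspace.$$

### 4.2 Meeting a Threshold on a Budget

Given $B\ge\Gamma_0$ and $\delta\in(0,1)$, let $L$ be the least power of two that is at least $c\ln(2B/\delta)$, where $c$ is a sufficiently large absolute constant. Set

$$\beta\doteq1/L\enspace,\qquad\bar B\doteq L^5B\enspace,\qquad T\doteq L/\gamma\enspace,$$

where $1/\gamma$ is the least power of two that is at least $L^2\bar B$.

---

**Algorithm 1** $\mathrm{Test}(\tau,B,\delta)$

1. Set $\boldsymbol y_0\leftarrow\boldsymbol 0$. If $\Phi(\boldsymbol y_0)>B$, **reject**.
2. For $t=0,\dots,T-1$:
   - **(a) Plan.** Compute $\boldsymbol s_t,\boldsymbol u_t,\boldsymbol\lambda_t$ at $\boldsymbol y_t$. Set $\bar{\boldsymbol u}_t\leftarrow\max_{k\le t}\boldsymbol u_k$ and $\boldsymbol\rho_t\leftarrow\min_{k\le t}\boldsymbol s_k$. If $\|\bar{\boldsymbol u}_t\|_1>\bar B$, **reject**.
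   - **(b) Train.** Extend the training sample of each group $i$ to size $\lceil L\bar u_{t,i}/C_i\rceil$. Let $h_t$ minimize $\boldsymbol\lambda_t\cdot\hat{\boldsymbol R}(h)$ on these samples.
   - **(c) Validate.** For each $i$, with probability $q_{t,i}\doteq\gamma L^2/\rho_{t,i}^2$, draw a fresh $x\sim\mathcal D_i$ and set $r_{t,i}\leftarrow\ell(h_t,x)/q_{t,i}$. Otherwise, set $r_{t,i}\leftarrow0$. If a draw would take the total validation cost above $8L^3\bar B$, **reject** instead.
   - **(d) Update.** Set $\boldsymbol y_{t+1}\leftarrow(1-\gamma)\boldsymbol y_t+\gamma(\boldsymbol r_t+\boldsymbol\rho_t/8)$.
3. If $\Phi(\boldsymbol y_T)>16B$, **reject**. Otherwise, **accept**. Return $\hat{\boldsymbol s}\doteq\boldsymbol s_T/2$ and the lottery $\hat\pi$ that puts mass $\omega_t\doteq\gamma(1-\gamma)^{T-1-t}$ on each $h_t$, and the remaining mass on $h_0$.

---

Algorithm 1 is a stochastic form of the method of Frank and Wolfe [1956], applied to $\Phi$. The iterate $\boldsymbol y_t$ is a pessimistic estimate of the risk vector of the lottery built so far. Adding a bonus to importance-weighted estimates follows Auer et al. [2002]. The potential is related to the barriers of Batson et al. [2012] and, through its conjugate, to the Tsallis regularizer of Rouyer and Seldin [2020].

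The algorithm pays for the largest training sample that each group has ever required. This way of reusing data is due to Zhang et al. [2024], whose key lemma bounds the running maxima of the Hedge weights. We need such a bound for an arbitrary convex set $A$ and profile $\mathcal P$. We obtain it from the curvature inequality and the dyadic chaining argument of Rademacher and Menshov.

For the analysis, we ignore the cost limit in step (c), and account for it separately. Let $\nu$ be the round in which step (a) rejects, or $T$ if there is none. Let $\mathcal E$ be the event of definition 3.1 for the training sequences, with $n=\lceil L\bar B\rceil$ and failure probability $\frac18$.

**Lemma 4.2** (Changes of Plan are Cheap)**.** Suppose $F(B)<\tau$. Then step 1 does not reject, and for any fixed training sequences in $\mathcal E$,

1) $\mathbb E\big[\Phi(\boldsymbol y_T)\mathbb 1_{\nu=T}\big]\le2B$; &
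2) $\mathbb E\sum_i\max_{t\le\nu}u_{t,i}\le8L^4B$.

**Theorem 4.3** (Threshold Test Guarantees)**.** Algorithm 1 has the following properties.

1) *Cost*: It spends at most $10L^8B$.
2) *Completeness*: If $F(B)<\tau$, it accepts with probability at least $\frac12$.
3) *Soundness*: With probability at least $1-\delta$, it either rejects, or its output obeys $\mathrm M(\boldsymbol R(\hat\pi)+\hat{\boldsymbol s})\le\tau$ and $N(\hat{\boldsymbol s})\le128B$.

### 4.3 The Progressive Sampling Algorithm

We now increase the budget geometrically, as is usual in progressive sampling [Provost et al., 1999]. To stop, we need a lower bound on $\mathrm M^\star$. By (1), if a much larger budget yields little improvement, then little improvement remains.

---

**Algorithm 2** $\mathrm{Learn}(\varepsilon,\delta)$

Let $\eta\doteq\varepsilon/6$, and consider the grid $\{-\eta,0,\eta,\dots,\lceil2/\eta\rceil\eta\}$. Let $Q\doteq1+\lceil\log_2(\lceil2/\eta\rceil+1)\rceil$. For $k=0,1,2,\dots$:

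1. Set $B_k\leftarrow512^k\Gamma_0$, $\delta_k\leftarrow\delta/(2^{k+2}Q)$, and $n_k\leftarrow\lceil\log_2(1/\delta_k)\rceil$. A *query* at $\tau$ makes $n_k$ independent runs of $\mathrm{Test}(\tau,B_k,\delta_k/n_k)$, and *succeeds* if any of them accepts.
2. Query the largest grid point. If this fails, set $\tau_k\leftarrow\infty$. Otherwise, treat $-\eta$ as having failed, and bisect to find a grid point $\tau_k$ that succeeded such that $\tau_k-\eta$ failed. Let $\hat\pi_k$ be a lottery accepted at $\tau_k$.
3. If $k\ge1$, both $\tau_{k-1}$ and $\tau_k$ are finite, and $\tau_{k-1}-\tau_k+2\eta\le\varepsilon$, **return** $(\hat\pi,\hat\tau)\doteq(\hat\pi_k,\tau_k)$.

---

**Theorem 4.4** (The Price of Precision is Sufficient)**.** Consider any objective, any prices, and any problem with profile $\mathcal P$ and $\Gamma(\varepsilon)<\infty$. With probability at least $1-\delta$, algorithm 2 terminates, and

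1) $\hat\tau-\varepsilon\le\mathrm M^\star\le\mathrm M(\boldsymbol R(\hat\pi))\le\hat\tau$; &
2) its cost is $O\Big(\Gamma(\varepsilon)\log^{10}\frac{8\Gamma(\varepsilon)}{\varepsilon\delta}\Big)$, with an absolute implied constant.

The bound of item 2 also applies to the number of weighted empirical risk minimizations, and to the number of saddle point problems (3) that are solved.

Combining this with properties 3.2 and 3.4 immediately gives the following.

**Corollary 4.5** (Multi-Distribution Learning with Slack)**.** Take the 0-1 loss, a class of VC dimension $d$, and the egalitarian malfare. Let $\pi^\star$ be any optimal lottery, and let $\Delta_i\doteq\mathrm M^\star-R_i(\pi^\star)$. Without knowing the $\Delta_i$, algorithm 2 finds an $\varepsilon$-optimal lottery with probability at least $1-\delta$, at cost

$$\tilde O\left(d\max_i\frac{C_i}{(\varepsilon+\Delta_i)^2}+\sum_i\frac{C_i}{(\varepsilon+\Delta_i)^2}\right)\enspace.$$

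With unit prices, using only $\Delta_i\ge0$ recovers the bound of Zhang et al. [2024], up to logarithmic factors. The improvement can be polynomial. Suppose that one group is the bottleneck, the others have constant slack, and $d=\varepsilon^{-2}=\sqrt g$. Our bound is then $\tilde O(g)$. The worst-case bound is of order $g^{3/2}$, and so is the cost of a certificate built from separate per-group VC bounds.

Unlike Nguyen et al. [2024], we need slack only at one optimum, and we need no convexity of the loss. For convex losses, however, their leading term depends on a Lipschitz constant and a diameter, and can be smaller than a bound based on uniform convergence.

## 5 Conclusion

Theorems 3.5 and 4.4 identify the cost of the social planner's problem. Among problems with a given frontier and profile, and under the conditions of theorem 3.5, the minimax cost is $\tilde\Theta(\Gamma(\varepsilon))$. A single algorithm achieves it on all frontiers at once. The planner therefore loses only logarithmic factors by not knowing in advance which groups matter.

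Several questions remain. Our lower bound is a worst case over problems with a given frontier and profile, so a particular class may be easier. This can happen when losses have small variance, or when the objective is smooth and there are many more groups than dimensions. We have not optimized the logarithmic factors. Finally, we do not treat the malfare of regret, whose acceptable set depends on unknown per-group baselines.

## A Proof Appendix

Appendix A.1 proves the results of section 3, and appendix A.2 those of section 4. Both use the following lemma.

**Lemma A.1** (Saddle Points)**.** Let $\beta\in[0,1)$, and let $\mathcal S\subseteq[0,2]^g$ be a compact convex set containing some $\boldsymbol s^\circ>\boldsymbol 0$. Then $f(\boldsymbol s,\boldsymbol z)\doteq\sum_iC_iz_i^{1-\beta}/s_i^2$ has a saddle point $(\boldsymbol s,\boldsymbol z)$ on $\mathcal S\times\mathcal P$ with $\boldsymbol s>\boldsymbol 0$. Writing $u_i$ for the summands at this point, all $\boldsymbol s'\in\mathcal S$ and $\boldsymbol z'\in\mathcal P$ obey

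$$\sum_iu_i\frac{s_i'}{s_i}\le\sum_iu_i\enspace,\qquad\sum_iu_i\frac{z_i'}{z_i}\le\sum_iu_i\enspace.\tag4$$

*Proof.* Choose $0<a\le\min_is_i^\circ$ with $a^{-2}>N(\boldsymbol s^\circ)$. On $(\mathcal S\cap[a,2]^g)\times\mathcal P$, the function $f$ is continuous, convex in $\boldsymbol s$, and concave in $\boldsymbol z$. The minimax theorem gives a saddle point there, with value at most $N(\boldsymbol s^\circ)$. At every other point of $\mathcal S$ we have $f>a^{-2}$, since $C_i,z_i\ge1$. Hence this is also a saddle point on $\mathcal S\times\mathcal P$. The inequalities (4) are its first-order optimality conditions. □

### A.1 Profiles, Prices, and the Lower Bound

**Proof of property 3.2** (Profiles from Rademacher Averages)**.** Let $\Lambda\doteq\ln(10gn/\delta)>2$ and $X_i(h)\doteq\sqrt{m_i}(\hat R_i(h)-R_i(h))$. Fix a nonempty set of groups $S$, their sample sizes, and a unit vector $\boldsymbol v\in\mathbb R^S$.

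The quantity $\boldsymbol v\cdot\boldsymbol X_S(h)$ is a weighted sum of independent centered losses, and its squared weights sum to $1$. By symmetrization, $\mathbb E\sup_h\boldsymbol v\cdot\boldsymbol X_S(h)\le2\sqrt{d(S)}$. By McDiarmid's inequality, except with probability $e^{-|S|\Lambda}$,

$$\sup_h\boldsymbol v\cdot\boldsymbol X_S(h)\le2\sqrt{d(S)}+\sqrt{|S|\Lambda/2}\enspace.$$

Take a union bound over $S$, over the $n^{|S|}$ choices of sample sizes, and over a $\frac12$-net of the unit sphere with at most $5^{|S|}$ points. The total failure probability is at most $(1+\frac\delta{2g})^g-1\le\delta$. The norm of a vector is at most twice its largest inner product with the net. Thus, for all $h$, $\boldsymbol m$, and $S$,

$$\|\boldsymbol X_S(h)\|_2^2\le32d(S)+4|S|\Lambda\le16\Lambda\big(d(S)+|S|\big)\enspace.$$

Take $z_i\doteq\max\{1,X_i(h)^2/(16\Lambda)\}$. For any $S$, applying the last bound to $S'\doteq\{i\in S:z_i>1\}$ gives $\sum_{i\in S}(z_i-1)\le d(S')\le d(S)$. Hence $\boldsymbol z\in\mathcal P_d$. □

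**Proof of property 3.4** (Explicit Prices)**.** The two formulas for $N$ maximize a linear function over a box and over a simplex, respectively. In item 1, Minkowski's inequality gives $\mathrm M(\boldsymbol R(\pi)+\varepsilon\boldsymbol 1)\le\mathrm M(\boldsymbol R(\pi))+\varepsilon$. In item 2, every entry of $\boldsymbol R(\pi^\star)+\boldsymbol s$ equals $\mathrm M^\star+\varepsilon$. In item 3, homogeneity gives $\mathrm W_p(\boldsymbol U-\boldsymbol s)=(1-\varepsilon)\mathrm W_p(\boldsymbol U)\ge\mathrm W_p(\boldsymbol U)-\varepsilon$. In each case, $V(\boldsymbol s)\le\mathrm M^\star+\varepsilon$. □

**Proof of theorem 3.5** (The Price of Precision is Necessary)**.** We hide one good action in each group, and use a saddle point to decide how well it is hidden.

*The saddle point.* Let $\mathcal S\doteq\{\boldsymbol s\in[0,\frac18]^g:V(\boldsymbol s)\le\mathrm M^\star+\varepsilon\}$. This set is convex. It is compact, since $K$ is compact and $\mathrm M$ is lower semicontinuous. It contains $\frac\varepsilon8\boldsymbol 1$, since $\boldsymbol k+\frac\varepsilon8\boldsymbol 1\le(1-\frac\varepsilon2)\boldsymbol k+\frac\varepsilon2\boldsymbol 1$ for all $\boldsymbol k\in K$.

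Apply lemma A.1 with $\beta=0$ to obtain $\boldsymbol s,\boldsymbol z,\boldsymbol u$. Put $X\doteq\sum_iu_i=N(\boldsymbol s)\ge\Gamma(\varepsilon)$ and $I\doteq\{i:s_i\le\frac1{16}\}$. Then $\sum_{i\notin I}u_i\le256\,\Gamma_0\le X/4$.

*The family.* Let $\alpha_i\doteq2s_i\le\frac18$ for $i\in I$, and $\alpha_i\doteq0$ otherwise. Let $n_i\doteq\lceil1024e^{z_i}\rceil$. A hypothesis is a tuple $(\boldsymbol k,j_1,\dots,j_g)$, with $\boldsymbol k\in K$ and $j_i\in\{1,\dots,n_i\}$.

Problems are indexed by $\boldsymbol\theta\in\prod_i\{1,\dots,n_i\}$. A sample from group $i$ consists of the index $i$ and $n_i$ independent bits $b_j$. The bit $b_{\theta_i}$ has mean $\frac12$, and the others have mean $\frac12+2\alpha_i$. The loss is $k_i+\frac12(b_{j_i}-\frac12)\in[0,1]$, so the risk is

$$R_i=k_i+\alpha_i\mathbb 1_{j_i\ne\theta_i}\enspace.$$

Every problem in the family therefore has the required frontier.

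By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all groups, hypotheses, and sample sizes $m_i\le n$ obey

$$m_i(\hat R_i-R_i)^2\le\tfrac18\ln\frac{2gnn_i}\delta\le16z_i\ln\frac{10gn}\delta\enspace.$$

Here we used $\ln n_i\le z_i+7$. Hence $\mathcal P$ is a profile, which proves item 1.

For the claim about dimension, consider a weighted Rademacher average on points from the groups in $S$. The offset $\boldsymbol k$ contributes at most $\sqrt{|S|}$, by Cauchy-Schwarz. The bits contribute at most $\sqrt{2\sum_{i\in S}\ln n_i}$, by Massart's lemma. If $\boldsymbol z\in\mathcal P_d$, both are $O(\sqrt{d(S)+|S|})$.

*Success requires finding many hidden actions.* Draw $\boldsymbol\theta$ uniformly. Let $m_i$ be the number of samples that the learner draws from group $i$. Let $p_i(j)$ be the probability that its lottery assigns to $j_i=j$, taken to be $0$ if it never stops. Write $p_i\doteq p_i(\theta_i)$.

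The risk vector of the output is $\boldsymbol k+\boldsymbol s'$, where $\boldsymbol k\in K$ and $s_i'=\alpha_i(1-p_i)$. If the output is $\varepsilon$-optimal, then $\boldsymbol s'\in\mathcal S$, and (4) gives $2\sum_{i\in I}u_i(1-p_i)\le X$. As $\sum_{i\in I}u_i\ge3X/4$, success implies

$$\sum_{i\in I}u_ip_i\ge X/4\enspace.\tag5$$

*Each hidden action is expensive.* Fix $i\in I$, condition on the other entries of $\boldsymbol\theta$, and let $t_i\doteq\lfloor z_i/(22\alpha_i^2)\rfloor$. Let $\mathbb E_0$ refer to the experiment in which all bits of group $i$ have mean $\frac12+2\alpha_i$. Let $\Lambda_j$ be the likelihood ratio of $\theta_i=j$ against this experiment, on the first $t_i$ samples of group $i$. Then

$$\mathbb E_0\Lambda_j^2=\Big(1+\frac{4\alpha_i^2}{\frac14-4\alpha_i^2}\Big)^{t_i}\le(1+22\alpha_i^2)^{t_i}\le e^{z_i}\enspace.$$

The variable $p_i(j)\mathbb 1_{m_i\le t_i}$ does not depend on later samples from group $i$, and $\sum_jp_i(j)^2\le1$. By Cauchy-Schwarz,

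$$\mathbb E[p_i\mathbb 1_{m_i\le t_i}]=\frac1{n_i}\mathbb E_0\sum_j\Lambda_jp_i(j)\mathbb 1_{m_i\le t_i}\le\frac{\sqrt{n_ie^{z_i}}}{n_i}\le\frac1{32}\enspace.$$

By Markov's inequality, $\sum_{i\in I}u_ip_i\mathbb 1_{m_i\le t_i}<X/8$ with probability at least $\frac34$. On this event, (5) forces $\sum_{i\in I}u_i\mathbb 1_{m_i>t_i}\ge X/8$. Whenever $m_i>t_i$, we have $C_im_i\ge C_iz_i/(88s_i^2)=u_i/88$. On this event, therefore, success costs at least $X/704$. Averaging over $\boldsymbol\theta$ proves item 2. □

### A.2 Guarantees for the Sampling Algorithms

We begin with the deterministic properties of the potential.

**Proof of lemma 4.1** (Geometry of the Potential)**.** Apply lemma A.1 to $\mathcal S\doteq\{\boldsymbol s\ge\boldsymbol 0:\boldsymbol y+\boldsymbol s\in A\}$. Item 1 is the second inequality of (4).

We now show item 2. Since $\boldsymbol s>\boldsymbol 0$, for any $\boldsymbol a\in A$, the point $\boldsymbol s+\theta(\boldsymbol a-\boldsymbol y-\boldsymbol s)$ lies in $\mathcal S$ for small $\theta>0$. The first inequality of (4) thus gives $\boldsymbol\lambda\cdot(\boldsymbol a-\boldsymbol y-\boldsymbol s)\le0$.

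Let $(\boldsymbol s',\boldsymbol z')$ be the saddle point at $\boldsymbol y'$, and take $\boldsymbol a=\boldsymbol y'+\boldsymbol s'$. Then $-\boldsymbol\lambda\cdot(\boldsymbol y'-\boldsymbol y)\ge2\sum_iu_i(s_i'/s_i-1)$. Also, item 1 at $\boldsymbol y'$ gives $\sum_iu_i'\ge\sum_iu_i'z_i/z_i'$. With $\kappa_i\doteq u_i'/u_i$, we obtain

$$\Phi(\boldsymbol y')-\Phi(\boldsymbol y)-\boldsymbol\lambda\cdot(\boldsymbol y'-\boldsymbol y)\ge\sum_iu_i\Big[\beta\kappa_i+(1-\beta)\kappa_i\frac{z_i}{z_i'}+2\frac{s_i'}{s_i}-3\Big]\enspace.$$

As $\kappa_i=(z_i'/z_i)^{1-\beta}(s_i/s_i')^2$, we have $(\kappa_iz_i/z_i')^{1-\beta}(s_i'/s_i)^2(\sqrt{\kappa_i})^{2\beta}=1$. The weighted AM-GM inequality then gives

$$(1-\beta)\kappa_i\frac{z_i}{z_i'}+2\frac{s_i'}{s_i}+2\beta\sqrt{\kappa_i}\ge3+\beta\enspace.$$

Each bracket is therefore at least $\beta(\sqrt{\kappa_i}-1)^2$, which proves item 2.

For item 3, put $x_i\doteq v_i/s_i$ and $a\doteq2/\beta\ge4$, so that $|x_i|\le\frac1{2a}$. The vector $\boldsymbol s-\boldsymbol v$ is feasible in (3) at $\boldsymbol y+\boldsymbol v$. For any $\boldsymbol z'\in\mathcal P$, AM-GM and item 1 give

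$$f(\boldsymbol s-\boldsymbol v,\boldsymbol z')=\sum_iu_i(1-x_i)^{-2}\Big(\frac{z_i'}{z_i}\Big)^{1-\beta}\le\beta\sum_iu_i(1-x_i)^{-a}+(1-\beta)\Phi(\boldsymbol y)\enspace.$$

For $|x|\le\frac1{2a}$, Bernoulli's inequality gives $(1-x)^{a+2}\ge\frac14$. The second derivative of $(1-x)^{-a}$ is thus at most $4a(a+1)\le5a^2$ on this interval. Hence $(1-x)^{-a}\le1+ax+\frac52a^2x^2$, and substituting proves item 3. □

We next collect some facts about algorithm 1.

**The choice of $c$.** The number $g$, the sum $\sum_iC_i$, and every entry of every $\boldsymbol z\in\mathcal P$ are at most $\Gamma_0\le B$. Also, $T\le2L^8B$. A sufficiently large absolute constant $c$ therefore ensures

$$\begin{gathered}L\ge800\enspace,\qquad z_i^\beta\le2\enspace,\qquad\log_2T+2\le L\enspace,\qquad2^{15}\ln\big(80g\lceil L\bar B\rceil\big)\le L\enspace,\\ gL\,e^{-L^2/2^{15}}\le\delta\enspace,\qquad4e^{-L}\le(16B)^{-1/2}\enspace.\end{gathered}\tag6$$

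**A single round.** Let $\mathbb E_t$ denote expectation given the full training sequences and all validation outcomes before round $t$. These determine $\boldsymbol y_t$, $h_t$, and the event $t<\nu$. Write $\Phi_t\doteq\Phi(\boldsymbol y_t)$.

Suppose $t<\nu$ and $\Phi_t<\infty$. Then $\boldsymbol y_t\in[0,2]^g$ and $\boldsymbol\rho_t\le\boldsymbol s_t\le\boldsymbol 2$. Since $C_i/\rho_{t,i}^2\le\bar u_{t,i}$, we have

$$\sum_iC_iq_{t,i}\le\gamma L^2\bar B\le1\enspace.\tag7$$

In particular, each $q_{t,i}$ is a probability. Furthermore, $\mathbb E_t\boldsymbol r_t=\boldsymbol R(h_t)$ and $\mathbb E_tr_{t,i}^2\le1/q_{t,i}$.

Let $\boldsymbol v\doteq\boldsymbol y_{t+1}-\boldsymbol y_t=\gamma(\boldsymbol r_t+\boldsymbol\rho_t/8-\boldsymbol y_t)$. Using $|\rho_{t,i}/8-y_{t,i}|\le2$, we find

$$|v_i|\le\frac{3\gamma}{q_{t,i}}=\frac{3\rho_{t,i}^2}{L^2}\le\frac{\beta s_{t,i}}4\enspace,\qquad\mathbb E_tv_i^2\le2\gamma^2\Big(\frac1{q_{t,i}}+4\Big)\le\frac{10\gamma s_{t,i}^2}{L^2}\enspace.$$

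Clearly $\boldsymbol y_{t+1}\ge\boldsymbol 0$, so smoothness applies. It shows that $\Phi_{t+1}\le2\Phi_t$. By induction, the algorithm is well defined, and its potentials are bounded. Since $100/L\le\frac18$ and $\boldsymbol\lambda_t\cdot\boldsymbol\rho_t\le2\Phi_t$, smoothness also gives

$$\mathbb E_t\Phi_{t+1}\le\Phi_t+\gamma\boldsymbol\lambda_t\cdot\big(\boldsymbol R(h_t)-\boldsymbol y_t\big)+\tfrac38\gamma\Phi_t\enspace.\tag8$$

**Proof of lemma 4.2** (Changes of Plan are Cheap)**.** As $F(B)<\tau$, there are $\pi^\circ$ and $\boldsymbol s^\circ>\boldsymbol 0$ with $\boldsymbol R(\pi^\circ)+\boldsymbol s^\circ\in A$ and $N(\boldsymbol s^\circ)\le B$. Thus $\Phi(\boldsymbol R(\pi^\circ))\le B$. By monotonicity, $\boldsymbol s^\circ\in A$, so $\Phi_0\le B$ as well.

*Step 1: Each trained model is accurate.* Fix $t<\nu$, and let $\boldsymbol z_t$ be the profile vector in the saddle point at $\boldsymbol y_t$. By (6), the training sizes obey $m_i\ge Lz_{t,i}/(2s_{t,i}^2)$. They are also at most $\lceil L\bar B\rceil$. By $\mathcal E$ and (6), each $h$ has some $\boldsymbol z'\in\mathcal P$ with

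$$|\hat R_i(h)-R_i(h)|\le\frac{s_{t,i}}{32}\sqrt{z_i'/z_{t,i}}\quad\text{for all }i\enspace.$$

Cauchy-Schwarz and balance now give

$$\big|\boldsymbol\lambda_t\cdot(\hat{\boldsymbol R}(h)-\boldsymbol R(h))\big|\le\frac1{16}\sum_iu_{t,i}\sqrt{z_i'/z_{t,i}}\le\frac{\Phi_t}{16}\enspace.$$

Hence $\boldsymbol\lambda_t\cdot\boldsymbol R(h_t)\le\inf_h\boldsymbol\lambda_t\cdot\boldsymbol R(h)+\Phi_t/8$.

*Step 2: The potential stays small on average.* Define

$$G_t\doteq B+\boldsymbol\lambda_t\cdot\boldsymbol y_t-\inf_h\boldsymbol\lambda_t\cdot\boldsymbol R(h)\enspace.$$

Curvature, with $\boldsymbol y'=\boldsymbol R(\pi^\circ)$, gives $\boldsymbol\lambda_t\cdot(\boldsymbol y_t-\boldsymbol R(\pi^\circ))\ge\Phi_t-B$. Thus $G_t\ge\Phi_t\ge0$. By (8) and step 1, for $t<\nu$,

$$\mathbb E_t\Phi_{t+1}\le\Phi_t+\gamma(B-G_t)+\tfrac\gamma2\Phi_t\le\Phi_t+\gamma B-\tfrac\gamma2G_t\le\big(1-\tfrac\gamma2\big)\Phi_t+\gamma B\enspace.$$

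The last bound gives $\mathbb E[\Phi_t\mathbb 1_{t\le\nu}]\le2B$ by induction, which proves item 1. Summing the middle bound over $t<\nu$, and using $\gamma T=L$, gives

$$\mathbb E\Phi_\nu+\frac\gamma2\,\mathbb E\sum_{t<\nu}G_t\le(L+1)B\enspace.\tag9$$

*Step 3: Spending plans move slowly at every time scale.* Extend the process to all $t\in\mathbb Z$ by holding it at $\boldsymbol y_0$ for $t<0$ and at $\boldsymbol y_\nu$ for $t>\nu$. Let $\boldsymbol w_t\doteq\sqrt{\boldsymbol u_t}$, and fix an integer lag $b\ge1$. Summing the curvature inequality, in which the potential terms telescope, gives

$$\beta\sum_{t\in\mathbb Z}\|\boldsymbol w_{t+b}-\boldsymbol w_t\|_2^2\le b(\Phi_\nu-\Phi_0)+\sum_{t\in\mathbb Z}\ \sum_{k=t}^{t+b-1}\boldsymbol\lambda_t\cdot(\boldsymbol y_k-\boldsymbol y_{k+1})\enspace.$$

Only terms with $0\le k<\nu$ are nonzero. For these, as $t\le k$,

$$\mathbb E_k\big[\boldsymbol\lambda_t\cdot(\boldsymbol y_k-\boldsymbol y_{k+1})\big]\le\gamma\boldsymbol\lambda_t\cdot(\boldsymbol y_k-\boldsymbol y_t)+\gamma\boldsymbol\lambda_t\cdot\big(\boldsymbol y_t-\boldsymbol R(h_k)\big)\enspace.$$

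By curvature, the first inner product is at most $\Phi_k\le G_k$. The second is at most $G_t$ if $t\ge0$. If $t<0$, it is at most $0$, because then $\boldsymbol y_t=\boldsymbol 0$. Each index $k$, and each index $t$, appears in at most $b$ terms. By (9),

$$\mathbb E\sum_{t\in\mathbb Z}\|\boldsymbol w_{t+b}-\boldsymbol w_t\|_2^2\le bL\,\mathbb E\Big[\Phi_\nu+2\gamma\sum_{0\le t<\nu}G_t\Big]\le4L(L+1)Bb\enspace.\tag{10}$$

*Step 4: Chaining.* Write $T=2^J$. Draw an independent offset $o$ uniformly from $\{0,\dots,T-1\}$, and let $\mathcal G_j\doteq o+2^j\mathbb Z$ for $0\le j\le J$.

Given $t\in\{0,\dots,T\}$, let $t_j$ be the largest point of $\mathcal G_j$ not exceeding $t$, and let $t_{J+1}\doteq t_J-T\le0$. Then $t_0=t$. For each $j\le J$, the points $t_{j+1}$ and $t_j$ are equal or consecutive in $\mathcal G_j$. Apply Cauchy-Schwarz, in each coordinate, to $\boldsymbol w_t=\boldsymbol w_0+\sum_{j=0}^J(\boldsymbol w_{t_j}-\boldsymbol w_{t_{j+1}})$. This yields

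$$\sum_i\max_{t\le\nu}u_{t,i}\le(J+2)\Big[\Phi_0+\sum_{j=0}^J\sum_{k\in\mathcal G_j}\|\boldsymbol w_{k+2^j}-\boldsymbol w_k\|_2^2\Big]\enspace.$$

Each integer lies in $\mathcal G_j$ with probability $2^{-j}$. By (10) with $b=2^j$, each level $j$ contributes at most $4L(L+1)B$ in expectation. The expected total is therefore at most $4(J+2)^2L(L+1)B\le8L^4B$, by (6). □

We can now prove the guarantees of both algorithms.

**Proof of theorem 4.3** (Threshold Test Guarantees)**.** We first show item 1. Training costs at most $L\bar B+\sum_iC_i\le2L\bar B$, and validation costs at most $8L^3\bar B$. The total is at most $10L^8B$.

For item 2, the event $\mathcal E$ fails with probability at most $\frac18$. Given $\mathcal E$, there are three ways to reject, and Markov's inequality bounds the probability of each by $\frac18$.

- Step (a) may reject. By lemma 4.2, $\mathbb E\|\bar{\boldsymbol u}_\nu\|_1\le8L^4B\le\bar B/8$.
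- The limit in step (c) may be reached. By (7), the expected validation cost without this limit is at most $T\gamma L^2\bar B=L^3\bar B$.
- Step 3 may reject. By lemma 4.2, $\mathbb E[\Phi_T\mathbb 1_{\nu=T}]\le2B$.

We now show item 3, which uses neither $\mathcal E$ nor $F(B)<\tau$. The idea is that the bonus accumulated in each block of rounds covers the noise of the next block. Fix a group $i$, and drop it from the notation. Let $\xi_t\doteq r_t-R(h_t)$ for $t<\nu$, and $\xi_t\doteq0$ afterwards, holding $\rho_t$ constant after time $\nu$.

Split $\{0,\dots,T-1\}$ into consecutive blocks $I_0,\dots,I_{L-1}$ of length $1/\gamma$. Let $a_j\doteq\gamma^{-1}\rho_{j/\gamma}\max_{t\in I_j}\omega_t$, which is determined at the start of block $j$.

Since $r_t\ge0$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb E_te^{-\theta\xi_t}\le e^{\theta^2/(2q_t)}$ for all $\theta\ge0$. As $\rho_t$ is nonincreasing, $\sum_{t\in I_j}\omega_t^2/q_t\le a_j^2/L^2$. The Chernoff bound, conditional on the start of the block, gives

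$$\mathbb P\Big(\sum_{t\in I_j}\omega_t\xi_t<-\frac{a_j}{128}\Big)\le e^{-L^2/2^{15}}\enspace.$$

By (6), with probability at least $1-\delta$, none of these events occurs for any group or block. Assume this, and suppose that the algorithm accepts.

For $j\ge1$ and $t\in I_{j-1}$, we have $\rho_t\ge\rho_{j/\gamma}$. We also have $\omega_t\ge\frac1{16}\max_{k\in I_j}\omega_k$, because $(1-\gamma)^{2/\gamma}\ge\frac1{16}$. Thus $\sum_{t\in I_{j-1}}\omega_t\rho_t/8\ge a_j/128$. For the first block, $a_0/128\le2e^{-(L-1)}/128\le e^{-L}$. Summing over blocks,

$$y_T=\sum_{t<T}\omega_t\big(R(h_t)+\xi_t+\rho_t/8\big)\ge\sum_{t<T}\omega_tR(h_t)-e^{-L}\ge R(\hat\pi)-2e^{-L}\enspace.$$

The last step holds because the remaining mass of $\hat\pi$ is $(1-\gamma)^T\le e^{-L}$.

Acceptance implies $\Phi_T\le16B$, so $s_{T,i}\ge(16B)^{-1/2}\ge4e^{-L}$ for all $i$. Therefore $\boldsymbol R(\hat\pi)+\boldsymbol s_T/2\le\boldsymbol y_T+\boldsymbol s_T$, and the right side lies in $A$. Finally, $z_i^\beta\le2$ gives $N(\boldsymbol s_T/2)=4N(\boldsymbol s_T)\le8\Phi_T\le128B$. □

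**Proof of theorem 4.4** (The Price of Precision is Sufficient)**.** Say that a query at stage $k$ *errs* if one of its runs violates soundness, or if it fails although $F(B_k)<\tau$. By theorem 4.3, given the past, this has probability at most $2\delta_k$. Each stage makes at most $Q$ queries, and $\sum_k2Q\delta_k=\delta$. Hence, with probability at least $1-\delta$, no query errs, which we now assume.

If $F(B_k)<2$, then $\tau_k$ is finite. Whenever $\tau_k$ is finite,

$$\mathrm M^\star\le\mathrm M(\boldsymbol R(\hat\pi_k))\le\tau_k\enspace,\qquad F(128B_k)\le\tau_k\le F(B_k)+\eta\enspace.\tag{11}$$

The last inequality also holds when $\tau_k-\eta=-\eta$ was never queried, since $F\ge0$.

Suppose that the algorithm stops at stage $k$. Since $B_k=4\cdot128B_{k-1}$, (1) and (11) give

$$\tau_k-\eta\le F(B_k)\le\tfrac12\big(F(128B_{k-1})+\mathrm M^\star\big)\le\tfrac12(\tau_{k-1}+\mathrm M^\star)\enspace.$$

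Rearranging, $\mathrm M^\star\ge\tau_k-(\tau_{k-1}-\tau_k+2\eta)\ge\tau_k-\varepsilon$. Together with (11), this proves item 1.

Now let $k\ge1$ be the first index with $B_{k-1}>\Gamma(\varepsilon/2)$, and suppose that stage $k$ is reached. Then $F(B_k)\le F(B_{k-1})\le\mathrm M^\star+\varepsilon/2<2$, so both thresholds are finite. By (11), $\tau_{k-1}-\tau_k+2\eta\le\varepsilon/2+3\eta=\varepsilon$. The algorithm therefore stops by stage $k$, and by (1),

$$B_k\le512^2\max\{\Gamma(\varepsilon/2),\Gamma_0\}\le4\cdot512^2\,\Gamma(\varepsilon)\enspace.$$

In every stage $j\le k$, the quantities $Q$, $n_j$, and $L$ are $O\big(\log\frac{8\Gamma(\varepsilon)}{\varepsilon\delta}\big)$. Stage $j$ makes at most $Qn_j$ runs, each of which costs at most $10L^8B_j$ and has at most $2L^8B_j$ rounds. The budgets grow geometrically, so summing over stages proves item 2 and the bounds on oracle calls. □
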